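# Beyond Sparsity and Abundance: What Can Be Predicted in Normal Factor Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparsity and abundance are the two standard explanations for successful prediction from many predictors. We ask whether there are others. We study normal linear regressions with response noise bounded away from zero, whose predictors have a fixed number of factors, bounded loadings and well-conditioned errors of equal variance. We allow every method that ignores the order of the predictors, and we find exactly the limiting risk attainable with a sample size that does not depend on their number $p$. This risk is zero if and only if the coefficients, multiplied by $\sqrt p$, are approximately a smooth function of the loadings. Abundance is the linear case. Nonlinear functions give a third kind of regression, which can admit root-$n$ prediction where partial least squares and sparse fits are useless. When the errors are independent, we show in finite samples that sparse and piecewise smooth coefficients account for everything these methods can learn. One polynomial-time method then matches them all, at the cost of a polynomial increase in sample size and a factor $\log p$.

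**Key Words:** Abundant regressions, Dimension reduction, Partial least squares, Permutation invariance, Sparse regressions.

## 1 Introduction

A regression with far more predictors than observations cannot be fitted without a wager on its structure. The usual wager is that few predictors matter, and its usual defense is that nothing else could pay (Friedman et al., 2004). Cook and Forzani (2018) showed that something else does pay. When many predictors carry information about the response, partial least squares (PLS) can predict at the root-$n$ rate however many predictors there are. They took the practical success of PLS as evidence that such abundant regressions are common.

This leaves a basic question open. Is abundance the only reason that prediction can succeed regardless of the number of predictors? Are there further wagers that nobody has placed? The study of one algorithm cannot settle this, because an answer has to cover methods not yet invented.

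We answer the question for normal linear regressions with an arbitrary coefficient vector $\beta$ and factor-structured predictors. The number $r$ of factors is fixed, the loading vectors $\theta_j$ are bounded, the predictor errors have equal variances and a well-conditioned covariance matrix, and the response noise is bounded away from zero. Of a method we ask only that it be *label-free*: reordering the predictors must not change its predictions. It may be nonlinear, computationally infeasible, or tuned with the true parameters.

**An exact criterion.** Theorem 1 gives a formula for the best risk attainable when first $p$ and then $n$ tends to infinity. A regression is predictable regardless of $p$ precisely when $\beta$ can be approximated, in prediction norm, by vectors with elements $H(\theta_j)/\sqrt p$ for uniformly smooth functions $H$. Abundance corresponds to linear $H$.

**A complete list in finite samples.** Sparse regressions need $n$ to grow like $\log p$, so that limit does not register them. Theorem 2 includes them, assuming independent errors. Whatever a label-free method learns from $n$ observations is captured by a sparse vector plus a piecewise smooth function of the loadings. A single explicit method learns it from $n^{O(r+1)}\log p$ observations, for a fixed tolerance.

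**A third kind of regression.** Nonlinear functions $H$ give regressions that are neither sparse nor abundant. Theorem 3 gives rates for them when the factors are pervasive. In one example, root-$n$ prediction is possible for every $p\ge\sqrt n$. Yet PLS, all other rotation-invariant methods and all fits with at most $n$ nonzero coefficients learn nothing when $n=o(p)$.

## 2 Dimension reduction

### 2.1 Sparsity and abundance

Prediction under abundance was studied by Cook, Forzani and Rothman (2013), and for PLS by Cook and Forzani (2018, 2019). Dicker and Foster (2013) showed that a strong factor can be exploited with $n$ fixed. Recent work corrects or optimizes methods that filter the spectrum of the sample covariance matrix (Lecoiu et al., 2026; Lu et al., 2026; Zhao, 2026). Spectral methods, including unscaled PLS, are invariant under rotations of the predictors, a property known to limit what can be learned (Ng, 2004).

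Kneip and Sarda (2011) and Fan, Lou and Yu (2024) combined the two wagers in regressions with a factor part and a sparse part. Our results identify what that combination leaves out.

Letting a coefficient depend on how its predictor relates to the others is not a new device. It underlies the stringing method of Chen et al. (2011) and the diet networks of Romero et al. (2017). Nonlinear functions of estimated loadings also appear in empirical Bayes principal components (Zhong et al., 2022). Our main contribution is the converse, which shows that this device exhausts what label-free methods can do in our setting.

### 2.2 Linear regression

Let
$$X=\Theta\nu+e,\qquad Y=\beta^TX+\epsilon, \tag{1}$$
where $\nu\sim N(0,I_r)$, $e\sim N(0,\Omega)$ and $\epsilon\sim N(0,\tau^2)$ are independent, and $\Theta\in\mathbb R^{p\times r}$ has rows $\theta_j^T$. Put $\Sigma=\Theta\Theta^T+\Omega$, $\sigma=\Sigma\beta$ and $\|b\|_\Sigma^2=b^T\Sigma b$. We assume the following throughout.

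**Condition A.** $\|\theta_j\|\le B$ for all $j$; $\Omega$ has unit diagonal and eigenvalues in $[1/\omega,\omega]$; $\mathrm{var}(Y)\le1$; and $\tau\ge\tau_0>0$.

No envelope condition is placed on $\beta$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $r,B,\omega,\tau_0$.

The data are $n$ independent copies of $(X,Y)$. The risk of a prediction $\hat Y_N$ at a new observation $X_N$ is
$$R=E(\hat Y_N-\beta^TX_N)^2 .$$
For a linear rule this is $E\|\hat\beta-\beta\|_\Sigma^2$.

We measure smoothness as follows. For a real power series $H(z)=\sum_\alpha h_\alpha z^\alpha$ in $d$ variables, let
$$\|H\|_t^2=\sum_\alpha \alpha!\,t^{-|\alpha|}h_\alpha^2 .$$
This is the Hilbert norm with reproducing kernel $\exp(tz^Tz')$, and it decreases in $t$. For points $z_j$ and $K=(\exp(tz_j^Tz_k))$, the vectors $(H(z_j))_j$ with $\|H\|_t\le1$ are exactly the vectors $K^{1/2}c$ with $\|c\|\le1$. The same holds for polynomials of bounded degree and the correspondingly truncated exponential series.

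The Cauchy–Schwarz inequality gives
$$|H(z)|\le\|H\|_t\,e^{t\|z\|^2/2},\qquad z\in\mathbb C^d. \tag{2}$$
Conversely, if $|H(z)|\le Ae^{t\|z\|^2/2}$ on $\mathbb C^d$, Cauchy's estimates give $h_\alpha^2\le A^2\prod_l(et/\alpha_l)^{\alpha_l}$, and so
$$\|H\|_{6t}\le2^{d/2}A. \tag{3}$$
Combining (2) and (3), for real $h$,
$$\|H(\cdot+h)\|_{12t}\le2^{d/2}e^{t\|h\|^2}\|H\|_t. \tag{4}$$

### 2.3 Standard facts

We write $G^{\circ l}$ for the elementwise $l$th power of a matrix.

**F1.** If $0\preceq G\preceq G'$, then $G^{\circ l}\preceq G'^{\circ l}$, by the Schur product theorem. If $K,K'\succeq0$ and $bb^T\preceq K+K'$, then $b=K^{1/2}c+K'^{1/2}c'$ with $\|c\|^2+\|c'\|^2\le1$.

**F2.** Let $g_j$ be jointly normal standard vectors with $\mathrm{cov}(g_j,g_k)=\Gamma_{jk}I$. Then $\mathrm{var}\{\sum_jf_j(g_j)\}\le\|\Gamma\|\sum_j\mathrm{var}\,f_j(g_j)$. This follows from the Hermite expansion and $\|\Gamma^{\circ l}\|\le\|\Gamma\|$ for $l\ge1$. It extends coordinatewise to Hilbert-valued $f_j$.

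**F3.** If jointly normal vectors $U,V$ have canonical correlations at most $\varrho$, then
$$P(U\in\mathcal A,\,V\in\mathcal B)\le\{P(U\in\mathcal A)P(V\in\mathcal B)\}^{1/(1+\varrho)}.$$
This is Gaussian hypercontractivity (Nelson, 1973).

**F4.** Let $\mathcal W$ be a fixed subspace of dimension at most $L$. Least squares over $\mathcal W$ from $M>L+1$ observations has risk at most $\mathrm{dist}_\Sigma^2(\beta,\mathcal W)+L/(M-L-1)$. The distance never exceeds 1.

**F5.** Let $\mathcal K\in\mathbb R^{p\times p}$ have singular values $s_j$. Let $P$ project onto the span of $\mathcal K$ applied to $2k$ independent standard normal vectors, $k\ge2$. Then
$$E\|(I-P)\mathcal K\|\le3s_{k+1}+4k^{-1/2}\Big(\sum_{j>k}s_j^2\Big)^{1/2}$$
(Halko et al., 2011, Theorem 10.6). The left side is zero if $2k\ge p$.

## 3 Label-free prediction

### 3.1 Technical objective

Stack $X_N$ as row 0 above the $n$ observed predictor vectors. Call the resulting columns $x_1,\ldots,x_p\in\mathbb R^{n+1}$, and let $y\in\mathbb R^n$ hold the responses. A prediction $F(x_1,\ldots,x_p,y)$ is *label-free* if it is symmetric in the $x_j$. Randomized methods that are symmetric in distribution are covered, since averaging over the randomization lowers the risk.

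The class contains PLS, principal components, ridge regression, the lasso, screening rules and random forests. It excludes methods that use outside information about the predictors, such as the ordering of wavelengths.

Let $R_n^*$ be the smallest label-free risk at a given regression. It is attained by the conditional expectation of $\beta^TX_N$ given $y$ and the unordered columns. Thus $R_n^*$ is the risk of someone who knows the whole distribution but receives the columns in an unknown random order. We call a sequence of regressions *predictable regardless of $p$* if
$$\lim_{n\to\infty}\limsup_{p\to\infty}R_n^*=0.$$
Our goal is to determine this limit, and then to describe $R_n^*$ for finite $n$ and $p$.

### 3.2 Consequences of symmetry

The first lemma shows that the sensitivity of a symmetric function to a column depends smoothly on that column's mean, up to a small remainder. It is related in spirit to comparisons of symmetric and separable rules in compound decision theory (Hannan and Robbins, 1955; Greenshtein and Ritov, 2009; Han and Niles-Weed, 2024). A superscript minus denotes deletion of coordinate 0.

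**Lemma 1** *Let $x_j=\mu_j+\xi_j\in\mathbb R^{n+1}$ and $y=\sum_j\beta_jx_j^-+\tau\varepsilon$, with $\xi_j$ and $\varepsilon$ independent standard normal vectors. Partition the indices into cells $Q$ of sizes $m_Q$. Suppose that within each cell $\|\mu_i-\mu_j\|\le D$ and $(\beta_i-\beta_j)^2(n+D^2)\le c\tau^2$. Then, for every square-integrable label-free $F$ and every $a\in\mathbb R^p$,*
$$\Big\{E\Big(F\sum_ja_j\xi_{j0}\Big)\Big\}^2\le Ce^{CD^2}E(F^2)\sum_Q\frac{G_Q(a)+(1+n\|\beta\|^2/\tau^2)\|a_Q\|^2}{m_Q},$$
*where $c$ and $C$ are absolute constants and*
$$G_Q(a)=\max_{i\in Q}\sum_{j,k\in Q}a_ja_k\exp\{2(\mu_j-\mu_i)^T(\mu_k-\mu_i)\}.$$

PROOF. For $i,j$ in one cell, put $z=\mu_j-\mu_i$ and $h=(\beta_i-\beta_j)(x_j-x_i)^-/\tau$. Define
$$U_{ij}=(\xi_{i0}-z_0)e^{z^T\xi_i-\|z\|^2/2},\quad V_{ij}=e^{-z^T\xi_j-\|z\|^2/2},\quad W_{ij}=e^{h^T\varepsilon-\|h\|^2/2}.$$
Exchange the variables $x_i$ and $x_j$ in the integral defining $E(F\xi_{j0})$. This leaves $F$ unchanged and gives
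$$E(F\xi_{j0})=E(FU_{ij}V_{ij}W_{ij}).$$
Averaging over $i$, the expectation in the lemma equals $E(F\sum_Q\Xi_Q)$, where
$$\Xi_Q=m_Q^{-1}\sum_{i,j\in Q}a_j\{U_{ij}+U_{ij}(V_{ij}-1)+U_{ij}V_{ij}(W_{ij}-1)\}.$$
Each summand has mean zero when $\xi_{i0}$ alone is integrated out, and no other cell involves $\xi_{i0}$. The $\Xi_Q$ are therefore orthogonal. Write $\Xi_Q=I+II+III$ according to the three terms, and let $m=m_Q$.

*Term I.* The sums $\sum_ja_jU_{ij}$ are centered and independent over $i$. With $z'=\mu_k-\mu_i$,
$$E(U_{ij}U_{ik})=(1+z_0z_0')\exp(z^Tz').$$
This kernel is dominated by $\exp(2z^Tz')$ in the positive semidefinite order. Hence $E(I^2)\le G_Q(a)/m$.

*Term II.* The summand vanishes for $i=j$. Otherwise it is a product of centered functions of $\xi_i$ and $\xi_j$, so summands with different sets $\{i,j\}$ are orthogonal. Hence $E(II^2)\le2e^{3D^2}\|a_Q\|^2/m$.

*Term III.* Given the columns, $E(W_{ij}-1)^2=e^{\|h\|^2}-1$. Also $\|(x_i-x_j)^-\|^2\le2D^2+4\chi^2_n$, with $\chi^2_n$ a chi-squared variable. The condition on $\beta_i-\beta_j$ and the Cauchy–Schwarz inequality give
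$$E\{U_{ij}V_{ij}(W_{ij}-1)\}^2\le Ce^{CD^2}n(\beta_i-\beta_j)^2/\tau^2 .$$
For fixed $j$ these variables are orthogonal over $i\ne j$, again by integrating $\xi_{i0}$. Applying Cauchy–Schwarz over $j$, and using $\sum_{i,j\in Q}(\beta_i-\beta_j)^2\le2m\|\beta\|^2$,
$$E(III^2)\le Ce^{CD^2}n\|\beta\|^2\|a_Q\|^2/(m\tau^2).$$

The lemma follows from $\{E(F\sum_Q\Xi_Q)\}^2\le E(F^2)\sum_QE(\Xi_Q^2)$. □

From here on $F$ is the optimal label-free prediction, so $EF^2\le1$ and $EF^4\le3$. Let $Z$ be the $(n+1)\times r$ matrix of factor values. For a bounded Lipschitz function $g$, define
$$w[g]=\nabla_h\,E\{g(Z)F(X_N+h)\}\big|_{h=0},$$
where the other arguments of $F$ are suppressed. For $\delta\in(0,1)$ put
$$T=\sqrt{(n+1)r}+C\sqrt{\log(2/\delta)},\qquad \psi=\min\{1,(T-\|Z\|_F)_+\},\qquad w=w[\psi].$$
The next lemma says that the fixed vector $w$ predicts almost as well as $F$.

**Lemma 2** *If the constant in $T$ is large enough, then $\|w-\beta\|_\Sigma\le(R_n^*)^{1/2}+\delta/6$.*

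PROOF. Shifting the density of $X_N$ gives $w[1]=\Sigma^{-1}E(FX_N)$. Thus $w[1]^TX_N$ is the projection of $F$ onto the linear functions of $X_N$, and $\|w[1]-\beta\|_\Sigma^2\le R_n^*$.

Shifting the density of $e_N$, or of $\nu_N$, gives instead
$$w[g]=E(gF\Omega^{-1}e_N),\qquad \Theta^Tw[g]=E\{F(g\nu_N-\nabla_{\nu_N}g)\}.$$
Take $g=1-\psi$. Both $g$ and its gradient are bounded by 1 and vanish almost everywhere off $\mathcal E=\{\|Z\|_F>T-1\}$. By Bessel's inequality,
$$\|w[g]\|_\Sigma^2=\|\Omega^{1/2}w[g]\|^2+\|\Theta^Tw[g]\|^2\le5E(F^21_{\mathcal E})\le9P(\mathcal E)^{1/2}.$$
Gaussian concentration makes the last quantity at most $\delta^2/36$. □

### 3.3 A kernel reduction

PLS builds its weight vectors from linear combinations of the observed predictor vectors. We first smooth those vectors across similar predictors. The method has a parameter $t\ge1$ and uses four subsamples of size $M$.

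1. Use the first subsample to partition the predictors into cells, some of which may be designated *small*.
2. For each cell $Q$, let $S_Q$ be the matrix of average products, in the second subsample, of the deviations $X_j-m_Q^{-1}\sum_{i\in Q}X_i$, $j\in Q$. Let $\hat K$ be block diagonal, with identity blocks on the small cells and the following blocks elsewhere:
$$\hat K_Q=\frac1{m_Q}\sum_{l=0}^{d_Q}\frac{(36tS_Q)^{\circ l}}{l!},\qquad d_Q\le\infty .$$
3. With $k=\lceil\sqrt M\rceil$, apply $\hat K$ to $2k$ predictor vectors from the third subsample. Let $\mathcal W$ be the span of the results.
4. Compute $\hat\beta$ by least squares over $\mathcal W$ in the fourth subsample.

Let $\bar\theta_Q$ be the mean loading in cell $Q$. Given the partition, we say that a vector $b$ has *complexity at most $A$* if, on the cells that are not small,
$$b_j=m_Q^{-1/2}H_Q(\theta_j-\bar\theta_Q),\qquad\text{with}\qquad \sum_Q\|H_Q\|_t^2+\sum_{j\text{ in small cells}}b_j^2\le A. \tag{5}$$

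A difficulty is that $\|\Sigma\|$ may be of order $p$, so a small systematic error in a coefficient vector can ruin its predictions. We avoid this by finding an exactly unbiased version of $b$ in the range of $\hat K$, using Stefanski's (1989) device of imaginary noise.

**Lemma 3** *Fix a partition with $\|\theta_j-\bar\theta_Q\|\le\eta$ for $j\in Q$. Let $b$ have complexity at most $A$, with $\deg H_Q\le d_Q$. If $M\ge Ct$, then for every $\Phi>0$,*
$$R(\hat\beta)\le\|\beta-b\|_\Sigma^2+C\Big\{\frac{Ate^{4t\eta^2}}{M}+\frac{A\Phi}{M^{1/4}}\Big\}^{1/2}+P(\|\hat K\|_F>\Phi)+\frac C{\sqrt M}.$$

PROOF. In this proof $Z$ and $x_j$ refer to the second subsample. The event $Z^TZ\succeq MI/2$ fails with probability at most $C/M$. Condition on a $Z$ for which it holds. Then the Moore–Penrose inverse gives $Z^+x_j=\theta_j+\zeta_j$, where the $\zeta_j$ are centered normal with
$$\mathrm{cov}(\zeta_j,\zeta_k)=\Omega_{jk}V,\qquad V=(Z^TZ)^{-1}\preceq2I/M .$$

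On a cell that is not small, define
$$\tilde H_Q(z)=EH_Q(z+\mathrm i\zeta'),\quad\zeta'\sim N(0,V),\qquad\tilde b_j=m_Q^{-1/2}\tilde H_Q(\theta_j-\bar\theta_Q+\zeta_j).$$
On small cells put $\tilde b_j=b_j$. The vector $\zeta_j+\mathrm i\zeta'$ is circularly symmetric, so the mean value property gives $E\tilde b=b$.

By (2) and Cauchy's estimate, $\|\nabla H_Q(z)\|\le C\sqrt t\,\|H_Q\|_te^{t\|z\|^2}$. Hence
$$\mathrm{var}(\tilde b_j)\le C\|H_Q\|_t^2\,te^{4t\eta^2}/(m_QM).$$
Applying F2 to each coordinate of $\Theta^T\tilde b$,
$$E\|\tilde b-b\|_\Sigma^2\le\omega(1+B^2)\sum_j\mathrm{var}(\tilde b_j)\le CAte^{4t\eta^2}/M. \tag{6}$$

Next let $z_j=Z^+(x_j-\bar x_Q)$, where bars denote cell means. Then $\tilde b_j=m_Q^{-1/2}H_Q^*(z_j)$ with $H_Q^*=\tilde H_Q(\cdot+\bar\zeta_Q)$. This function has degree at most $d_Q$, and (2) and (3) give
$$\|H_Q^*\|_{18t}\le C\|H_Q\|_t\exp(3t\|\bar\zeta_Q\|^2/2).$$
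The Gram matrix of the $z_j$ is dominated by $2S_Q$. By F1, therefore, $\tilde b=\hat K^{1/2}c$ for a vector $c$ with $E\|c\|^2\le CA$.

Now condition on the second subsample and put $\mathcal K=\Sigma^{1/2}\hat K\Sigma^{1/2}$. The space $\Sigma^{1/2}\mathcal W$ is spanned by $\mathcal K$ applied to $2k$ standard normal vectors. With $P$ as in F5,
$$\mathrm{dist}^2_\Sigma(\tilde b,\mathcal W)\le\|c\|^2\|(I-P)\mathcal K(I-P)\|\le\|c\|^2\|(I-P)\mathcal K\|.$$
The matrix $\mathcal K$ has the same eigenvalues as $\hat K^{1/2}\Sigma\hat K^{1/2}$, which is dominated by $\omega\hat K$ plus a matrix of rank at most $r$. Thus $s_{j+r}(\mathcal K)\le\omega s_j(\hat K)$, and F5 bounds the expected squared distance by $C\|c\|^2\|\hat K\|_F/\sqrt k$.

Finally, since $\mathrm{dist}_\Sigma(\beta,\mathcal W)\le1$,
$$\mathrm{dist}^2_\Sigma(\beta,\mathcal W)\le\|\beta-b\|_\Sigma^2+2\|b-\tilde b\|_\Sigma+2\,\mathrm{dist}_\Sigma(\tilde b,\mathcal W).$$
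Use this bound when $Z^TZ\succeq MI/2$ and $\|\hat K\|_F\le\Phi$, and the bound 1 otherwise. The conclusion follows from (6) and F4. □

### 3.4 Asymptotic results

Let $K_t=(\exp(t\theta_j^T\theta_k))_{j,k\le p}$, and write $H(\theta)$ for the vector with elements $H(\theta_j)$. Define
$$\rho(t)=\min_H\Big\{\big\|\beta-p^{-1/2}H(\theta)\big\|_\Sigma^2+\|H\|_t^2/t\Big\}=\beta^T\Big(\Sigma^{-1}+\frac tpK_t\Big)^{-1}\beta. \tag{7}$$
The second form is the usual value of a ridge criterion. The function $\rho$ is nonincreasing, and its minimizer satisfies $\|H\|_t^2\le t$.

**Lemma 4** *Fix $n$ and $\delta$, and let $w$ be as in Lemma 2. There are $t_0,C<\infty$ and $\epsilon_p=o(p^{-1/2})$, which may depend on $n$ and $\delta$, such that*
$$ww^T\preceq Cp^{-1}K_{t_0}+\epsilon_pI .$$

PROOF. Constants in this proof may depend on $n$ and $\delta$. With $\kappa=\tau_0^2/(2\omega)$ we have $\mathrm{var}(e\mid\nu,Y)\succeq\tau^2\Omega\succeq2\kappa I$. We may therefore write, for each observation,
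$$e=e'+\sqrt\kappa\,\xi,$$
with all variables jointly normal and $\xi$ standard normal and independent of $(\nu,Y,e')$. The columns become $x_j=\mu_j+\sqrt\kappa\,\xi_j$ with $\mu_j=Z\theta_j+e_j'$, and $w_j=\kappa^{-1/2}E(\psi F\xi_{j0})$.

Condition on $Z$, $y$ and $e'$. Tile $\mathbb R^{n+1}$ by unit cubes $Q$ with centers $c_Q$, and put $j$ in cell $Q$ when $\mu_j\in Q$. Because $y$ is now fixed, Lemma 1 applies with $\beta=0$, after rescaling. Recentering by (4) and then taking expectations gives
$$(a^Tw)^2\le C\,E\Big[\psi\sum_{Q:\,m_Q>0}\frac1{m_Q}\Big\{\Big\|\sum_{j\in Q}a_j\varphi(\mu_j-c_Q)\Big\|^2+\|a_Q\|^2\Big\}\Big]. \tag{8}$$
Here $\varphi$ is the feature map of the kernel $\exp(24z^Tz'/\kappa)$, which is bounded on the unit cube. We bound the expectation conditionally on any $Z$ with $\|Z\|_F\le T$.

Let $f_j$ be the $N(Z\theta_j,(1-\kappa)I)$ density of $\mu_j$. Let $f$ be the same density with $\theta_j$ replaced by the overall mean $\bar\theta$, and let $\pi_Q=\int_Qf$. Jensen's inequality gives $p^{-1}\sum_jf_j\ge cf$, so $Em_Q\ge cp\pi_Q$.

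Choose a ball of radius $C\sqrt{\log p}$ that contains each $\mu_j$ with probability at least $1-1/p$. Call the cubes meeting it *central*. There are $p^{o(1)}$ of them, and on them $f_j\le p^{o(1)}f$. Call a cube *full* if it is central and $m_Q\ge Em_Q/2$.

By F2, the full cubes contribute to (8) at most
$$C\sum_{Q\text{ central}}\frac1{p\pi_Q}\Big\{\Big\|\int_Q\varphi(\cdot-c_Q)\sum_ja_jf_j\Big\|^2+\sum_ja_j^2P(\mu_j\in Q)\Big\}.$$
By Cauchy–Schwarz on each cube, this is at most
$$\frac Cp\int\frac{(\sum_ja_jf_j)^2}{f}+p^{-1+o(1)}\|a\|^2 .$$
The integral equals
$$\sum_{j,k}a_ja_k\exp\{(\theta_j-\bar\theta)^TZ^TZ(\theta_k-\bar\theta)/(1-\kappa)\}.$$
By F1 and (4), it is at most $Ca^TK_{t_0}a$ with $t_0=24T^2$.

Any other cube contributes at most $C\|a_Q\|^2$. It remains to show that, uniformly in $j$, the cube containing $\mu_j$ fails to be full with probability $o(p^{-1/2})$.

Let $Q$ be central, and let $m_Q'$ count the indices other than $j$ that fall in $Q$. If $\mu_j\in Q$ and $Q$ is not full, then $m_Q'<Em_Q'-Em_Q/2$. By F2 and Chebyshev's inequality, this last event has probability at most $C/(p\pi_Q)$. Also $P(\mu_j\in Q)\le p^{o(1)}\pi_Q$.

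Since $\mathrm{var}(e')\succeq\kappa I$, the canonical correlations between $\mu_j$ and the other $\mu_i$ are at most $\varrho=(1-\kappa)^{1/2}<1$. By F3, the two events occur together with probability at most $p^{-1/(1+\varrho)+o(1)}$. Sum over the central cubes and add $1/p$ for the others. The result is $o(p^{-1/2})$, because $1/(1+\varrho)>1/2$. □

Lemmas 2–4 give our first main result.

**Theorem 1** *For every sequence of regressions (1) with $p\to\infty$ that satisfies Condition A with fixed $r,B,\omega,\tau_0$,*
$$\lim_{n\to\infty}\limsup_{p\to\infty}R_n^*=\lim_{t\to\infty}\limsup_{p\to\infty}\ \beta^T\Big(\Sigma^{-1}+\frac tpK_t\Big)^{-1}\beta .$$
*The limit is attained by the kernel reduction with a single cell $Q$, not designated small, with $d_Q=\infty$ and $t=(\log M)^{1/2}$.*

PROOF. Fix $n$ and $\delta$. By Lemma 4 and F1,
$$w=p^{-1/2}H(\theta)+v,\qquad\|H\|_{t_0}\le C,\quad\|v\|^2\le\epsilon_p .$$
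Project $v$ onto the left singular vectors of $\Theta$ whose squared singular values exceed $p\epsilon_p$. The projection is $\Theta g$ with $\|g\|\le p^{-1/2}$, so it can be absorbed into $H$ as a linear term of bounded norm. What remains of $v$ has squared $\Sigma$-norm at most $(\omega+p\epsilon_p)\epsilon_p\to0$. By Lemma 2, for $t\ge t_0$,
$$\rho(t)\le\{(R_n^*)^{1/2}+\delta/6+o(1)\}^2+C/t .$$
Let $p\to\infty$, $t\to\infty$, $\delta\to0$ and $n\to\infty$, in that order. This shows that the left side of the theorem is at least the right side.

For the converse, take the minimizer $H$ in $\rho(t/12)$ and put $b=p^{-1/2}H(\theta)$. By (4), $b$ has complexity at most $e^{Ct}$. The diagonal elements of $S_Q$ are bounded multiples of $\chi_M^2/M$, so $E\|\hat K\|_F\le E\,\mathrm{tr}\hat K\le e^{Ct}$.

With $t=(\log M)^{1/2}$ we have $e^{Ct}=M^{o(1)}$. Lemma 3, with $\eta=2B$ and $\Phi=M^{1/8}$, then gives
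$$R(\hat\beta)\le\rho(t/12)+M^{-1/16+o(1)},$$
uniformly in $p$. The method is label-free, and the conclusion follows. □

In view of (7), a sequence is predictable regardless of $p$ if and only if its coefficients can be approximated to any accuracy by $H(\theta_j)/\sqrt p$, with the smoothness of $H$ controlled uniformly in $p$. Abundance is the linear case. If $\beta=\Theta g$ and $\Theta^T\Theta\succeq\lambda I$, then $\|g\|\le1/\lambda$, so $H(z)=\sqrt p\,g^Tz$ has bounded norm whenever $\lambda$ is at least of order $\sqrt p$.

For the latent variable model of Cook and Forzani (2018) with centered loadings, this order is the exact threshold.

**Corollary 1** *Assume the conditions of Theorem 1 with $r=1$, $\Omega=I$ and $\sum_j\theta_j=0$. Let $\lambda=\Theta^T\Theta$ and $\sigma=\gamma\Theta$ with $|\gamma|\le1$.*

I. *If $\liminf\lambda/\sqrt p>0$, the sequence is predictable regardless of $p$.*

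II. *If $\lambda/\sqrt p\to0$, then $R_n^*=\|\beta\|_\Sigma^2-o(1)$ for every fixed $n$.*

PROOF. Here $\beta=\gamma\Theta/(1+\lambda)$, so part I follows from the preceding paragraph. For part II, fix $t$. The minimizer in (7) has a bounded Lipschitz constant on $[-B,B]$, so
$$p^{-1/2}\sigma^TH(\theta)=\gamma p^{-1/2}\sum_j\theta_j\{H(\theta_j)-H(0)\}=O(\lambda/\sqrt p).$$
Hence $\rho(t)\ge\|\beta\|_\Sigma^2-o(1)$. Apply Theorem 1 along subsequences on which $\|\beta\|_\Sigma$ and $R_n^*$ converge. □

### 3.5 Finite-sample results

When $n$ is large relative to $\log p$, a method can also isolate small groups of unusual predictors. The next theorem shows that, with independent errors, this is the only additional resource. We compare predictors through the distance
$$d_{jk}^2=\|\theta_j-\theta_k\|^2+(\sigma_j-\sigma_k)^2 .$$
The points $(\theta_j,\sigma_j)$ lie in a fixed ball of $\mathbb R^{r+1}$. For $\eta\le1$ they can therefore be divided into at most $(C/\eta)^{r+1}$ cells of diameter at most $\eta$.

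**Theorem 2** *Assume (1) and Condition A with $\Omega=I$. Let $n,p\ge1$ and $\delta\in(0,1)$, and put $t=C_1n/\delta$. For suitable constants $C_1,C_2$ the following hold.*

I. *Take any partition into $J$ cells of $d$-diameter at most $t^{-1/2}$. Call a cell small if it has fewer than $m_0=C_2Jt/\delta^2$ members. Then there is a vector $b$ of complexity at most $Cn$, in the sense of (5), with*
$$\|\beta-b\|_\Sigma^2\le R_n^*+\delta .$$

II. *There is an absolute constant $C_0$ such that, if $M\ge(Cn/\delta)^{C_0(r+1)}\log(2p)$, a kernel reduction satisfies*
$$R(\hat\beta)\le R_n^*+\delta .$$
*It runs in time polynomial in $M$ and $p$, and its tuning rule uses only $n$, $\delta$, $r$, $B$ and $\tau_0$.*

PROOF. *Part I.* Since $\beta_j=\sigma_j-\theta_j^T\Theta^T\beta$ and $\|\Theta^T\beta\|\le1$, we have $|\beta_j-\beta_k|\le2d_{jk}$. Choose $C_1$ so large that $t\ge24T^2$ and the condition on $\beta$ in Lemma 1 holds with $D=1$.

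Apply that lemma conditionally on $Z$, with $\mu_j=Z\theta_j$ and $\|Z\|_F\le T$. By F1 and (4), $G_Q(a)\le Ca_Q^TK_Qa_Q$, where
$$K_Q=\big(\exp\{t(\theta_j-\bar\theta_Q)^T(\theta_k-\bar\theta_Q)\}\big)_{j,k\in Q}.$$
Since $w_j=E(\psi F\xi_{j0})$, it follows that
$$(a^Tw)^2\le C\sum_Qm_Q^{-1}\{a_Q^TK_Qa_Q+n\|a_Q\|^2\}.$$
By F1, $w_j=m_Q^{-1/2}H_Q(\theta_j-\bar\theta_Q)+v_j$ for $j\in Q$, where
$$\sum_Q\|H_Q\|_t^2\le C,\qquad\sum_Qm_Q\|v_Q\|^2\le Cn .$$

On small cells take $b=w$, noting that $\|w\|\le1$ by Bessel's inequality. On any other cell, let $\Delta_Q$ have rows $(\theta_j-\bar\theta_Q)^T$. Project $v_Q$ onto the span of the constant vector and the left singular vectors of $\Delta_Q$ with singular values at least 1. The projection is an affine function of $\theta_j-\bar\theta_Q$, whose intercept and slope have norms at most $\|v_Q\|$. Absorbing it into $H_Q$ defines $b_Q$, and the total complexity is at most $Cn$.

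The remainder of $v_Q$ is orthogonal to that span, so its squared $\Sigma$-norm is at most $2\|v_Q\|^2$. By the triangle and Cauchy–Schwarz inequalities,
$$\|w-b\|_\Sigma\le C(nJ/m_0)^{1/2}\le\delta/6$$
when $C_2$ is large. Lemma 2 completes part I.

*Part II.* It suffices to obtain an error $C\delta$ and then rescale $\delta$. Let $\eta=(144t)^{-5/2}$. For $j\ne k$,
$$d_{jk}^2=\mathrm{var}(X_j-X_k)-2+(\sigma_j-\sigma_k)^2 .$$
Estimate this by sample moments from the first subsample. By Bernstein's inequality and a union bound, all the estimates are within $\eta^2/16$ with probability at least $1-\delta$, provided $M\ge C\eta^{-4}\log(2p/\delta)$.

Repeatedly choose an unassigned predictor at random, and group it with all unassigned predictors whose estimated squared distance from it is at most $\eta^2/8$. On the event just described, the cells have diameter at most $\eta$ and the chosen predictors are at least $\eta/4$ apart. Hence $J\le(C/\eta)^{r+1}$. Condition on such a partition, and take $m_0$ and $b$ from part I.

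Let $d_Q$ be the largest integer with $(144t)^{d_Q}\le\sqrt{m_Q}$, and truncate $H_Q$ at that degree. This does not increase its norm. Since $t\eta^2\le(144t)^{-4}$, the squared change in $H_Q$ at any point of the cell is at most
$$\|H_Q\|_t^2\sum_{l>d_Q}\frac{(t\eta^2)^l}{l!}\le\frac{2\|H_Q\|_t^2}{m_Q^2}.$$
A vector supported on $Q$ has squared $\Sigma$-norm at most $1+B^2m_Q$ times its squared length. Truncation therefore moves $b$ by at most $C(nJ/m_0)^{1/2}\le C\delta$ in $\Sigma$-norm.

On a cell that is not small, $ES_Q=\Delta_Q\Delta_Q^T+I-11^T/m_Q$. By Bernstein's inequality again, with probability at least $1-\delta$, all these $S_Q$ have diagonal elements at most 2 and off-diagonal elements at most $1/(36t)$ in magnitude. The elements of $\hat K_Q$ are then bounded by $m_Q^{-1/2}$ on the diagonal and by $e/m_Q$ off it. Thus $\|\hat K\|_F\le\Phi:=3(Jm_0)^{1/2}$.

Apply Lemma 3 with this $\Phi$ and $A=Cn$. The quantities $t$, $\eta^{-1}$, $J$, $m_0$ and $\Phi$ are all bounded by $(Cn/\delta)^{O(r+1)}$, so the stated bound on $M$ makes every remainder at most $C\delta$. □

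Part I lists the available wagers. The small cells hold at most $Jm_0$ predictors, a bound that does not involve $p$, and they form the sparse part. The linear terms of the $H_Q$ express abundance within a group of similar predictors. The remaining terms express smooth variation of the coefficients with the loadings. Part II says that, at a polynomial cost in sample size, there is no need to choose among them.

### 3.6 Rates for the third kind of regression

The preceding bounds give up speed for generality. With pervasive factors, a simpler method attains familiar rates.

Suppose that $\Theta^T\Theta\succeq c_0pI$. Let $U$ hold the leading $r$ eigenvectors of the sample second-moment matrix $\hat\Sigma$ of the first half of the data. Let $\hat\theta_j$ be row $j$ of $\sqrt p\,U$, clipped to the cube $[-L,L]^r$ with $L=2B/\sqrt{c_0}$. Using the second half, fit least squares over the span of $U$ and the vectors of monomials $(\hat\theta_j^\alpha)_{j\le p}$, $|\alpha|\le k$.

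**Theorem 3** *Assume (1), Condition A, $\Theta^T\Theta\succeq c_0pI$ and $\beta=p^{-1/2}H(\theta)$. For sufficiently large $n$ the following hold, with constants that do not depend on $n$ or $p$.*

I. *If $H$ is a polynomial of fixed degree $k$ with bounded coefficients, then $R(\hat\beta)\le C(n^{-1}+p^{-2})$.*

II. *If $H$ lies in a fixed Hölder ball of smoothness $s\ge1$ on $\mathbb R^r$ and $k\asymp n^{1/(2s+r)}$, then $R(\hat\beta)\le C(n^{-2s/(2s+r)}+p^{-2})$.*

PROOF. Let $\Delta=\|\hat\Sigma-\Theta\Theta^T\|/p$. Since $E\|\hat\Sigma-\Sigma\|_F^2\le C(\mathrm{tr}\,\Sigma)^2/n$, we have $E\Delta^2\le C(n^{-1}+p^{-2})$. By Markov's inequality and F4, we may restrict attention to the event $\Delta\le c_0/4$.

Weyl's inequality gives $\|(I-UU^T)\Theta\Theta^T\|\le2p\Delta$, and hence $\|(I-UU^T)\Theta\|^2\le4p\Delta^2/c_0$. The matrix $G=\Theta^TU/\sqrt p$ therefore satisfies $\|G\|\le B$ and $\|G^{-1}\|\le2/\sqrt{c_0}$. Each $G^{-1}\theta_j$ lies in the cube, so clipping can only bring $\hat\theta_j$ closer to it. Thus
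$$p^{-1}\sum_j\|\hat\theta_j-G^{-1}\theta_j\|^2\le C\Delta^2 .$$

The function $z\mapsto H(Gz)$ is Lipschitz on the cube. In case I it is a polynomial of degree at most $k$. In case II it is within $Ck^{-s}$ of one, by Jackson's theorem. The fitting space therefore contains a vector $b$ such that $v=\beta-b$ satisfies $\|v\|\le C\Delta$ in case I and $\|v\|\le C(\Delta+k^{-s})$ in case II.

Put $g=(\Theta^TU)^{-1}\Theta^Tv$. Then $\|g\|\le C\|v\|$ and $\Theta^T(v-Ug)=0$, so $\|\beta-b-Ug\|_\Sigma\le C\|v\|$. The fitting space has dimension $O\{(k+1)^r\}$, and F4 completes the proof. □

**Corollary 2** *Let $p\ge4$, $r=1$, $\Omega=I$, $\tau^2=1/2$, and*
$$\theta_j=\cos\{(j-\tfrac12)\pi/p\},\qquad\beta_j=(4\theta_j^3-3\theta_j)/\sqrt p .$$
*The zero prediction has risk $1/2$, and the following hold.*

I. *The method of Theorem 3 has risk $O(1/n)$, uniformly in $p\ge\sqrt n$.*

II. *Every rotation-invariant method, including unscaled PLS with any rule for its number of components that shares this invariance, has risk at least $\{1-n/(p-1)\}/2$.*

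III. *Every linear fit with at most $q$ nonzero coefficients has risk at least $1/2-q/p$.*

PROOF. We have $\beta_j=p^{-1/2}\cos\{3(j-\tfrac12)\pi/p\}$. Orthogonality of the discrete cosines gives $\Theta^T\Theta=p/2$, $\Theta^T\beta=0$ and $\|\beta\|^2=1/2$. Part I follows from Theorem 3. Part III follows from $\Sigma\succeq I$ and $\beta_j^2\le1/p$.

For part II, a rotation-invariant method has constant risk as $\beta$ ranges over the sphere of squared radius $1/2$ in $\mathrm{span}^\perp(\Theta)$. Its risk is thus at least the Bayes risk under the uniform prior, namely $1/2-E\|E(\beta\mid\text{data})\|^2$. This prior satisfies $Ee^{a^T\beta}\le\exp[\|a\|^2/\{4(p-1)\}]$. The variational formula for relative entropy then gives
$$E\|E(\beta\mid\text{data})\|^2\le\mathcal I/(p-1),$$
where $\mathcal I$ is the mutual information between $\beta$ and the data. Finally, $\mathcal I\le(n/2)\log\{\mathrm{var}(Y)/\tau^2\}\le n/2$. □

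In this example $\sigma=\beta$ is an eigenvector of $\Sigma$, so the one-component PLS model holds exactly. One noise eigenvalue is of order $p$, as in Corollary 4 of Cook and Forzani (2018), while $\sigma^T\sigma=1/2$ is as far from abundance as a regression of this strength can be. The factor is independent of the response, yet it makes prediction possible, because its loadings tell the predictors apart.

## 4 Conclusions

In normal factor regressions satisfying Condition A, abundance is one case of a more general reason why prediction can succeed regardless of $p$. What is necessary and sufficient, for label-free methods, is that the coefficients can be read smoothly from the loadings. With independent errors, adding sparsity and piecewise smoothness completes the list in finite samples, up to polynomial changes in sample size.

The results have clear limits. The converse statements use normality, a fixed number of factors and equal error variances. Unequal variances, or error correlations once $n$ is large relative to $\log p$, give a method further ways to distinguish predictors. Theorem 1 concerns an iterated limit, and we have not optimized the exponent in Theorem 2. Whether regressions of the third kind are common is an empirical question. A simple check is to add polynomials in the estimated loadings to the weight vectors of a PLS or principal components fit and see whether held-out predictions improve.
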